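\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\ii}{\mathrm i}
\newcommand{\cD}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title[Recovering an external source]{The limits of recovering an external source at the scale of its level spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the matrix $X_t=A+H_t$, where $H_t$ is a symmetric or Hermitian Brownian motion of size $N$. The eigenvectors of the source $A$ are unknown, and its eigenvalues follow, on some interval, the quantiles of a smooth positive density $\rho$. In the crossover regime $t=\tau/(N\rho^2)$, Allez, Bun and Bouchaud computed the eigenvector overlaps after replacing the random eigenvalues by their noiseless (Fekete) trajectories. They found a kernel with Fourier multiplier $\exp(-2\pi^2\xi(1-\xi)\tau)$. We prove that this kernel is the information-theoretic limit, up to factors subexponential in $\tau$. For every fixed finite linear combination of neighbouring bulk eigenprojections of $A$, the norm of the optimal estimator lies, as $N\to\infty$, between $(1+14\tau)^{-1}$ and $\exp(C\tau^{5/6})$ times the value given by the kernel. We also construct, for each fixed $q\ge2$, sources with a positive fraction of eigenvalues of multiplicity $q$, which become indistinguishable from $A$ at a sharp time. The total variation distance between the laws of the whole perturbed spectra falls from $1$ to $0$ at $t_c=q^2\log N/(4\pi^2(q-1)\rho_*^2N)$, where $\rho_*$ is the least density on the modified region.
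\end{abstract}
\maketitle

\section{Introduction}

Let $A$ be a real symmetric ($\beta=1$) or complex Hermitian ($\beta=2$) matrix of size $N$, with eigenvalues $a_j$ and eigenvectors $|\psi_j^0\rangle$. At a single time $t>0$ we observe
\begin{equation}
X_t=A+H_t,\qquad H_t\overset{\text{law}}{=}\sqrt{t/N}\,Z,
\end{equation}
where $Z$ is the GOE or GUE matrix with density proportional to $\exp(-\frac\beta4\Tr Z^2)$. We write $\lambda_i(t)$ and $|\psi_i^t\rangle$ for the eigenvalues and eigenvectors of $X_t$. Our question is how much of the fine structure of the source $A$ can be recovered from $X_t$, by any method.

Given the eigenvalue trajectories, the mean squared overlaps $u_{i|j}(t)$ of $|\psi_j^0\rangle$ with $|\psi_i^t\rangle$ solve the closed equation \cite{WW,BY}
\begin{equation}\label{overlap}
\partial_tu_{i|j}=\frac1N\sum_{k\ne i}\frac{u_{k|j}-u_{i|j}}{(\lambda_k-\lambda_i)^2}.
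\end{equation}
Allez, Bun and Bouchaud \cite[Section 3.1]{ABB} studied it in the crossover regime $t=\tau/(N\rho^2)$, where $\rho$ is the local density of eigenvalues (our $\tau$ is their $\rho_j\tau$). They switched off the noise driving the eigenvalues, which then stay on a lattice. Along this \emph{Fekete trajectory} the solution is $u_{j+k|j}=v_k(\tau)$, where
\begin{equation}\label{fekete}
v_k(\tau)=\int_0^1e^{-\tau f(\xi)}e^{2\pi\ii\xi k}\,d\xi,\qquad f(\xi)=2\pi^2\xi(1-\xi).
\end{equation}
We extend $f$ to $\R$ with period $1$. Its behaviour $2\pi^2|\xi|$ near $0$ gives the familiar Cauchy profile of width $\pi\tau$. The quadratic term, emphasized in \cite{ABB}, matters only for wavelengths comparable to the level spacing. The true eigenvalues fluctuate by more than a level spacing when $\tau$ is large, so it is not clear that this term says anything about the random matrix. We show that \eqref{fekete}, quadratic term included, gives the exact exponential rate at which information on the source is lost.

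The Cauchy approximation has been justified for $t\ge N^{-1+\varepsilon}$ by the homogenization theory of Dyson Brownian motion \cite{BEYY,LSY,Bourgade}, and for eigenvectors by Benigni \cite{Benigni}. The errors in these results are polynomial, so they hide all effects that are exponentially small in $\tau$. For $\beta=2$ and an equally spaced source, the eigenvalue correlations were computed by Johansson \cite{Johansson}. On the statistical side, Wahl \cite{Wahl} proved lower bounds on the risk of estimating eigenprojections in this model. Here we determine the exponentially small gap between the optimal risk and the trivial one. Estimation of the density of the source at fixed $t$ is studied in \cite{Maida}. Chen and Li \cite{CL} recently proved that the whole spectrum is close to that of the GOE in total variation after a \emph{fixed} amount of noise, for random sources which low-degree polynomials do not distinguish from the GOE. They also observe numerically that a pairing of eigenvalues disappears from the histogram of gaps in a time $O(1/N)$. Theorem \ref{thm2} finds, for deterministic sources, the time at which a pairing disappears for all tests.

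We make the smooth allocation assumption of \cite{ABB} on one interval only.

\begin{hypothesis}\label{hyp}
The eigenvalues of $A=A_N$ are ordered as $a_1\le\dots\le a_N$. There are a compact interval $J\subset(0,1)$ and a $C^2$ function $a:J\to\R$ with $a'>0$ such that $a_j=a(j/N)$ whenever $j/N\in J$. We write $\rho(x)=1/a'(x)$ for the density at $a(x)$.
\end{hypothesis}

Suppose that the $a_j$ are known. Given real weights $g_j$, we wish to estimate
\[
G=\sum_jg_j\,|\psi_j^0\rangle\langle\psi_j^0| .
\]
We write $\|\cdot\|$ for the Hilbert--Schmidt norm and $|g|$ for the $\ell^2$ norm. Give the eigenbasis $U$ of $A$ the Haar distribution, and set $I(G)^2=\E\|\E[G\mid X_t]\|^2$. The Bayes estimator $\E[G\mid X_t]$ has the same risk for every $U$, so
\begin{equation}\label{minimax}
\inf_M\,\sup_U\,\E\|M(X_t)-G\|^2=|g|^2-I(G)^2,
\end{equation}
where $M$ ranges over all measurable estimators. Thus $I(G)/|g|$ is the best possible correlation with $G$. By symmetry the Bayes estimator commutes with $X_t$, whence
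\[
I(G)^2=\E\sum_i\Big(\sum_j\E[u_{i|j}(t)\mid\lambda(t)]\,g_j\Big)^2 .
\]
So $I$ also measures the action of the true overlaps, averaged over the eigenvalue paths that end at the observed spectrum.

\begin{theorem}\label{thm1}
There is an absolute constant $C$ with the following property. Assume Hypothesis \ref{hyp}, let $j/N$ converge to an interior point of $J$, fix $\tau>0$ and put $t=\tau/(N\rho(j/N)^2)$. For a finitely supported $g:\Z\to\R$, let $G=\sum_kg_k|\psi_{j+k}^0\rangle\langle\psi_{j+k}^0|$. Then, for $\beta=1,2$,
\begin{equation}\label{main}
\frac{|v(\tau)*g|}{(1+14\tau)^{1/\beta}}\le\liminf_{N\to\infty}I(G)\le\limsup_{N\to\infty}I(G)\le e^{C\tau^{5/6}}\,|v(\tau)*g| .
\end{equation}
\end{theorem}

By \eqref{minimax}, the last inequality is a lower bound on the error of every estimator. For example, take $g_k=\cos(2\pi\xi k)$ on a window whose length tends to infinity after $N$. The best correlation is then $\exp(-\tau f(\xi)+O(\tau^{5/6}))$. For $\xi=1/2$, the task is to separate the eigenvectors of even index from those of odd index. The rate is $\pi^2/2$, half of what the Cauchy profile would suggest.

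The same rate governs the time at which one can no longer tell whether the source has well defined eigenvectors. Fix an integer $q\ge2$ and a Lipschitz function $\theta:\R\to[0,1]$, not identically zero, with support in the interior of $J$. Cut $\Z$ into the groups $\{mq,\dots,mq+q-1\}$, and let $j+e_j$ be the centre of the group containing $j$. Let $\tilde A$ have eigenvalues
\begin{equation}\label{tilde}
\tilde a_j=a\Big(\frac{j+\theta_je_j}N\Big),\qquad\theta_j=\theta\Big(\frac{j+e_j}N\Big),
\end{equation}
with $\tilde a_j=a_j$ when $\theta_j=0$. Each group is contracted towards its centre. Where $\theta=1$, every eigenvalue of $\tilde A$ has multiplicity $q$.

\begin{theorem}\label{thm2}
Assume Hypothesis \ref{hyp}, let $\rho_*$ be the minimum of $\rho$ on the support of $\theta$, and put
\[
t_c=\frac{\log N}{2f(1/q)\,\rho_*^2N}=\frac{q^2}{4\pi^2(q-1)}\,\frac{\log N}{\rho_*^2N}.
\]
Let $d_N(t)$ be the total variation distance between the laws of the full spectra of $A+H_t$ and $\tilde A+H_t$. For $\beta=1,2$ and every $\varepsilon\in(0,1)$, as $N\to\infty$,
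\[
d_N(t)\to1\ \text{ if }0<t\le(1-\varepsilon)t_c,\qquad d_N(t)\to0\ \text{ if }t\ge(1+\varepsilon)t_c .
\]
\end{theorem}

With Haar eigenbases, $d_N(t)$ is also the distance between the laws of the two matrices. When the eigenbasis is unknown, the second statement therefore rules out all tests based on $X_t$.

The paper is organized as follows. In section \ref{sec2} we exhibit estimators whose mean overlaps with the source are exactly the Fekete overlaps, for every $N$. They give the first inequality in \eqref{main}. Section \ref{sec3} shows that no estimator does much better. The idea is to select among the eigenvalues of $A$ a subset which imitates a GOE or GUE spectrum, and to reveal the corresponding subspace to the observer. In that subspace the noise acts as the Ornstein--Uhlenbeck semigroup, which damps each polynomial according to its degree. A polynomial needs degree $4\xi(1-\xi)n$ to oscillate with frequency $\xi$ at the centre of $n$ semicircular points while staying bounded on them, and this is how $f$ reappears. Theorem \ref{thm2} is proved in section \ref{sec4}. Three proofs are deferred to the appendices.

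\section{Estimators and Fekete trajectories}\label{sec2}

\subsection{Revealing subspaces}
From now on we rescale the spectrum. For real vectors $a,g$ of any common dimension and $U$ Haar, put
\[
I_\tau(g;a)^2=\E\big\|\E\big[U\diag(g)U^*\ \big|\ U\diag(a)U^*+\sqrt\tau Z\big]\big\|^2 .
\]
This defines a seminorm in $g$, bounded by $|g|$. It is nonincreasing in $\tau$, unchanged under $(a,\tau)\mapsto(ca+c',c^2\tau)$, and continuous in $a$ by dominated convergence. Call a map $M$ \emph{equivariant} if $M(UXU^*)=UM(X)U^*$ for all orthogonal, respectively unitary, $U$. The Bayes estimator is equivariant. Hence, with $X=\diag(a)+\sqrt\tau Z$,
\begin{equation}\label{dual}
I_\tau(g;a)=\sup\Big\{\sum_jg_j\,\E M(X)_{jj}:\ M\text{ equivariant},\ \E\|M(X)\|^2\le1\Big\}.
\end{equation}

\begin{lemma}\label{glue}
Let $g=g'+\int_\Omega g^b\,db$, where $\Omega\subset\R$ and $g^b$ is supported on a set of indices $B(b)$. Suppose that $B(b)\cap B(b')=\emptyset$ whenever $|b-b'|\ge L$. Then
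\[
I_\tau(g;a)\le|g'|+\Big(L\int_\Omega I_\tau\big(g^b|_{B(b)};a|_{B(b)}\big)^2db\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $(B_l)$ be a partition of the indices. Write $U=U'\bigoplus_lU_l$ with independent Haar factors. The observation has the form $U'YU'^*$, where $Y=\bigoplus_lU_l\diag(a|_{B_l})U_l^*+\sqrt\tau Z$. Conditioning on $(U',Y)$ can only increase the norm of the conditional expectation. The diagonal blocks of $Y$ are independent and its other blocks are pure noise. So, for every $h$,
\[
I_\tau(h;a)^2\le\sum_lI_\tau(h|_{B_l};a|_{B_l})^2 .
\]
Apply this to $h=\sum_{b\in(b_0+L\Z)\cap\Omega}g^b$, integrate the square root over $b_0\in[0,L]$, and use the triangle and Cauchy--Schwarz inequalities.
\end{proof}

\subsection{Realizing the Fekete overlaps at finite $N$}
Let $A=\diag(a)$, $X=A+\sqrt\tau Z$ and $\chi_X(z)=\det(z-X)$. On symmetric polynomials in two variables, define the derivation
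\[
\cD=\frac{\partial_z-\partial_w}{w-z},\qquad\text{so that}\quad\cD\big[(z-x)(w-x)\big]=1 .
\]
Writing $\adj$ for the adjugate matrix, we have
\begin{equation}\label{adjadj}
\Tr\big(\adj(z-X)\adj(w-X)\big)=\cD[\chi_X(z)\chi_X(w)].
\end{equation}
The next lemma is a form of the known formulas for characteristic polynomials with an external source (see \cite{Desrosiers} and the references there).

\begin{lemma}\label{moments}
The polynomial $p=\E\chi_X$ equals $e^{-\tau\partial^2/2}\chi_A$ and has real zeros. Moreover
\[
\E[\chi_X(z)\chi_X(w)]=(1+\tau\cD)^{2/\beta}\,[p(z)p(w)] .
\]
\end{lemma}

\begin{proof}
Regard $X$ as a Brownian motion in $\tau$. By It\^o's formula, $\chi_X$ has drift $-\frac12\chi_X''$, and the bracket of $\chi_X(z)$ and $\chi_X(w)$ grows at $2/\beta$ times the rate \eqref{adjadj}. This gives the formula for $p$. Its zeros are real because $e^{-\tau\partial^2/2}$ is a limit of products of operators $1+c\,\partial$ with $c$ real, each of which preserves this property. With $\mathcal A=\frac12(\partial_z^2+\partial_w^2)$, the two-point function solves the finite-dimensional linear equation $\partial_\tau K=-\mathcal AK+\frac2\beta\cD K$. Since $[\mathcal A,\cD]=\cD^2$, the stated expression solves the same equation, with the same initial value.
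\end{proof}

Let $x_1,\dots,x_N$ be the zeros of $p$. For a simple zero $x_i$, consider the equivariant estimator
\[
M_i(X)=\frac{\adj(x_i-X)}{p'(x_i)},\qquad V_{ij}=\E M_i(X)_{jj}.
\]
Since $\E\adj(z-X)_{jj}=-\partial p(z)/\partial a_j$, we have $V_{ij}=\partial x_i/\partial a_j$. If the $a_j$ are distinct, the heat equation for $p$ gives $\dot x_i=\sum_{k\ne i}(x_i-x_k)^{-1}$, so the $x_i$ are the Fekete trajectories. Differentiating in $a_j$ shows that $V$ solves the overlap equation \eqref{overlap}, in rescaled time, along these trajectories. The next statement bounds the price of using the estimators $M_i$.

\begin{proposition}\label{attain}
Let the $x_i$, $i\in\mathcal I$, be simple zeros of $p$, and let $\Lambda=\max_{i\in\mathcal I}\sum_{l\ne i}(x_i-x_l)^{-2}$. Then
\[
I_\tau(g;a)\ge(1+4\tau\Lambda)^{-1/\beta}\Big(\sum_{i\in\mathcal I}(Vg)_i^2\Big)^{1/2}.
\]
\end{proposition}

\begin{proof}
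For $i,k\in\mathcal I$, let $\Gamma_r(i,k)$ be the value of $\cD^r[p(z)p(w)]$ at $(x_i,x_k)$, divided by $p'(x_i)p'(x_k)$. By \eqref{adjadj} and Lemma \ref{moments}, the Gram matrix $\E\Tr(M_iM_k)$ equals $\Gamma_1+\tau\Gamma_2$ if $\beta=2$, and $\Gamma_1+2\tau\Gamma_2+\tau^2\Gamma_3$ if $\beta=1$. Now
\[
\cD^r[p(z)p(w)]=r!\sum_{|T|=r}\ \prod_{l\notin T}(z-x_l)(w-x_l).
\]
Hence $\Gamma_1$ is the identity, $0\le\Gamma_2(i,i)\le2\Lambda$, $0\le\Gamma_3(i,i)\le3\Lambda^2$, and for $i\ne k$,
\[
\Gamma_2(i,k)=\frac{-2}{(x_i-x_k)^2},\qquad
\Gamma_3(i,k)=\frac{-6}{(x_i-x_k)^2}\sum_{l\ne i,k}\frac1{(x_i-x_l)(x_k-x_l)} .
\]
The absolute row sums of $\Gamma_2$ and $\Gamma_3$ are at most $4\Lambda$ and $9\Lambda^2$. So the Gram matrix has norm at most $(1+4\tau\Lambda)^{2/\beta}$. Insert a multiple of $\sum_{i\in\mathcal I}(Vg)_iM_i$ in \eqref{dual}.
\end{proof}

\subsection{The large $N$ limit}\label{largeN}
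We treat $A$ and $\tilde A$ together by allowing $q=1$ or $\theta=0$ in \eqref{tilde}. Let $j_0\in q\Z$, with $x_0=j_0/N$ in a fixed compact subset of the interior of $J$. In the \emph{local units} at $j_0$, the noise has variance $\tau=N\rho(x_0)^2t$ and the source has eigenvalues $\alpha_k=N\rho(x_0)(\tilde a_{j_0+k}-a(x_0))$. For some $c>0$,
\begin{equation}\label{local}
\alpha_k=y_k+O\Big(\frac{1+k^2}N\Big)\quad\text{for }|k|\le cN,\qquad y_k=k+\theta(x_0)e_k .
\end{equation}
The $y_k$ are the zeros of the first of the two functions
\[
S(z)=\prod_{k=0}^{q-1}\sin\frac{\pi(z-y_k)}q,\qquad S_\tau=e^{-\pi^2\tau/2}e^{-\tau\partial^2/2}S .
\]

\begin{lemma}\label{charpoly}
Let $\tau=O(\log N)$ and $R=\log^3N$. In local units, there are real numbers $C_N\ne0$ and $\kappa=O(\log N)$ such that, uniformly for $|\Re z|\le R/2$ and bounded $\Im z$,
\[
p(z+\tau\kappa)=C_Ne^{\kappa z}\big(S_\tau(z)+O(N^{-1+o(1)})\big).
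\]
If $q=1$ and $k$ is fixed, the same formula holds, with the same $C_N$ and $\kappa$, when $p(z)$ is replaced by $\E\adj(z-X)_{kk}$ and $S(z)$ by $S(z)/(z-k)$.
\end{lemma}

The proof is in Appendix \ref{appC}.

\begin{proof}[Proof of the first inequality in \eqref{main}]
Take $q=1$ and $j_0=j$, so that $S_\tau(z)=\sin\pi z$. By Hurwitz's theorem, for each fixed $i\in\Z$ the polynomial $p$ has a simple zero $x_i=\tau\kappa+i+o(1)$. The sum $\sum_{l\ne i}(x_i-x_l)^{-2}$ is minus the second derivative of $\log(p(z)/(z-x_i))$ at $x_i$, so it tends to $\pi^2/3$. From
\[
\frac{\sin\pi z}{z-k}=(-1)^k\pi\int_{-1/2}^{1/2}e^{2\pi\ii\eta(z-k)}d\eta
\]
and the second part of Lemma \ref{charpoly}, we get
\[
V_{ik}\longrightarrow(-1)^{i-k}\int_{-1/2}^{1/2}e^{-2\pi^2\tau(1/4-\eta^2)}e^{2\pi\ii\eta(i-k)}d\eta=v_{i-k}(\tau).
\]
Apply Proposition \ref{attain} with $\mathcal I=\{-L,\dots,L\}$. Let $N\to\infty$ and then $L\to\infty$, and note that $4\pi^2/3<14$.
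\end{proof}

\section{Crossover regime: a bound for all estimators}\label{sec3}

\subsection{Sources close to a Gaussian spectrum}
Equip the symmetric or Hermitian matrices of size $n$ with the norm $|X|=(\frac\beta2\Tr X^2)^{1/2}$. The law $\gamma$ of $Z$ is then the standard Gaussian measure. Let
\[
P_sF(X)=\E F\big(e^{-s}X+\sqrt{1-e^{-2s}}\,Z\big)
\]
be the Ornstein--Uhlenbeck semigroup. It multiplies Hermite polynomials of degree $d$ by $e^{-ds}$, a fact which underlies the low-degree method (see \cite{CL}). We need a version of this at a single deterministic source, for a function normalized under the law of the observation rather than under $\gamma$.

\begin{proposition}\label{OU}
Let $\phi$ be the distance to the orbit $\{UAU^*\}$ of a matrix $A$, and put $\Delta=1+\int\phi\,d\gamma$. Let $0<s\le1$, and let $M$ be equivariant with $P_s(\|M\|^2)(A)\le1$. For every integer $d\ge0$ there is an equivariant polynomial map $M^{(d)}$ of degree less than $d$, with $M^{(0)}=0$, such that
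\[
\|P_sM(A')-M^{(d)}(A')\|\le C\exp\big(-ds+C\Delta\sqrt d\,\big)\qquad\text{whenever }\phi(A')\le\sqrt s .
\]
The constant $C$ is absolute.
\end{proposition}

The proof is in Appendix \ref{appA}.

\subsection{A semicircle inside the lattice}\label{semi}
Let $n$ be a large even integer and $r=2n/\pi$. The density $\mu_n(x)=(1-x^2/r^2)_+^{1/2}$ has mass $n$ and maximum $1$. Define its quantiles $\gamma_i\in[-r,r]$ by $\int_{-r}^{\gamma_i}\mu_n=i$. They are at least $1$ apart. Let $B$ be the set of the $n$ integers $j$ for which $(j-\frac12,j+\frac12]$ contains one of $\gamma_1,\dots,\gamma_n$. Since $|x-\int_0^x\mu_n|\le|x|^3/(3r^2)$,
\begin{equation}\label{core}
\Z\cap\big[-\tfrac12n^{2/3},\tfrac12n^{2/3}\big]\subset B\subset[-n,n].
\end{equation}
We say that $(a_j)_{j\in B}$ is \emph{$K$-admissible} if it is nondecreasing and $|a_j-j|\le K$ for all $j$. Constants may now depend on $K$.

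Dallaporta \cite[Corollary 4 and Section 3]{Dallaporta} proved that the squared $2$-Wasserstein distance between the spectral measure of $Z/\sqrt n$ and the semicircle law has mean $O(n^{-2}\log n)$, for the GOE and the GUE. For the points $\pi a_j/n$ of an admissible source this squared distance is $O(n^{-2})$, because $\sum_i(\gamma_i-\gamma_{i-1})^2=O(n)$. Therefore
\begin{equation}\label{Delta}
\Delta=O(\sqrt{\log n})\qquad\text{for the matrix }\frac\pi{\sqrt n}\diag(a).
\end{equation}

For $1\le k\le n$, define $\xi_k\in(0,\frac12]$ by
\[
4\xi_k(1-\xi_k)=k/n .
\]

\begin{lemma}\label{interp}
Let $(a_j)_{j\in B}$ be $K$-admissible, with gaps at least $n^{-4}$. If $Q$ is a polynomial of degree less than $k\le n$ and $|Q(a_j)|\le1$ for all $j\in B$, then for all $z\in\mathbb C$,
\[
|Q(z)|\le n^C\exp\Big(2\pi\xi_k|\Im z|+\frac{\pi^2|z|^2}{2n}\Big).
\]
\end{lemma}

The proof is in Appendix \ref{appB}.

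\subsection{A single wave packet}
Let $\tau$ be large, let $n$ be an even integer nearest to $\tau^{33/20}$, and let
\[
W(x)=e^{-x^2/(2\sigma^2)},\qquad K^{-1}\le\sigma\tau^{-7/12}\le K .
\]
With these choices, $\sqrt{n\log n}$, $\tau^2/n$ and $\tau^2/\sigma^2$ are $O(\tau^{5/6})$. Also $\sigma^2=o(n)$, and $n^{4/3}/\sigma^2$ is of order $\tau^{31/30}$. We write $\widehat W(\xi)=\int W(x)e^{-2\pi\ii\xi x}dx=\sqrt{2\pi}\,\sigma e^{-2\pi^2\sigma^2\xi^2}$. Since $f$ is $2\pi^2$-Lipschitz and increases on $[0,\frac12]$,
\begin{equation}\label{lip}
\tau f(\eta)+\pi^2\sigma^2(\xi-\eta)_+^2\ge\tau f(\xi)-C\tau^{5/6}\qquad(0\le\xi,\eta\le\tfrac12).
\end{equation}

\begin{proposition}\label{packet}
Let $\tau\ge\tau_0(K)$ and let $a=(a_j)_{j\in B}$ be $K$-admissible. Repeated eigenvalues are allowed. If $g_j=W(a_j)h_j$, then
\[
I_\tau(g;a)^2\le e^{C\tau^{5/6}}\bigg(\int_{-1/2}^{1/2}e^{-2\tau f(\xi)}\Big|\sum_{j\in B}h_je^{2\pi\ii\xi a_j}\Big|^2d\xi+e^{-\pi^2\tau}|h|^2\bigg).
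\]
\end{proposition}

\begin{proof}
Define $s$ by $e^{2s}=1+\pi^2\tau/n$, so that
\begin{equation}\label{ks}
ks=\tau f(\xi_k)+O(\tau^2/n)\qquad(1\le k\le n).
\end{equation}
For $0\le u\le n^{-2}$, let $A(u)=\frac\pi{\sqrt n}\diag(a_j+uj)$. After multiplication by $\pi e^{-s}/\sqrt n$, the observation becomes $e^{-s}A(0)+\sqrt{1-e^{-2s}}Z$. By \eqref{dual}, it suffices to bound $\sum_jg_jm_j$, where $m_j=P_sM(A(0))_{jj}$ and $M$ is as in Proposition \ref{OU} with $A=A(0)$.

We have $|A(u)-A(0)|\le\pi/n\le\sqrt s$. By Proposition \ref{OU}, \eqref{Delta} and \eqref{ks}, the map $M^{(k)}-M^{(k-1)}$ has norm at most
\[
\epsilon_k=\exp\big(-\tau f(\xi_k)+C\tau^{5/6}\big)
\]
at every $A(u)$. At a diagonal matrix, the $j$-th diagonal entry of this map is a polynomial of degree less than $k$, symmetric in the eigenvalues other than the $j$-th. It is therefore a polynomial in the $j$-th eigenvalue and the power sums of all the eigenvalues, and by equivariance the same polynomial serves for every $j$. So this entry at $A(u)$ equals $Q_k(a_j+uj;u)$, where $Q_k(z;u)$ is a polynomial of total degree less than $k$.

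For $u\in[n^{-4},n^{-2}]$, Lemma \ref{interp} applies to $Q_k(\cdot\,;u)/\epsilon_k$. By Chebyshev's extremal inequality, a polynomial in $u$ of degree at most $n$ is bounded at $u=0$ by a constant times its maximum on this interval. Hence $Q_k=Q_k(\cdot\,;0)$ obeys the bound of Lemma \ref{interp} too, and
\[
|(WQ_k)(x+\ii y)|\le n^C\epsilon_k\exp\Big(-\frac{x^2}{4\sigma^2}+\frac{y^2}{\sigma^2}+2\pi\xi_k|y|\Big).
\]
Moving the line of integration to $|y|=\pi\sigma^2(|\xi|-\xi_k)_+$ gives
\[
|\widehat{WQ_k}(\xi)|\le n^C\epsilon_k\exp\big(-\pi^2\sigma^2(|\xi|-\xi_k)_+^2\big).
\]
Put $\Phi=W\sum_{k=1}^nQ_k$. By \eqref{lip},
\[
|\widehat\Phi(\xi)|\le e^{C\tau^{5/6}}\times
\begin{cases}e^{-\tau f(\xi)},&|\xi|\le\frac12,\\ e^{-\pi^2\tau/2}\,e^{-\pi^2\sigma^2(|\xi|-1/2)^2},&|\xi|>\frac12 .\end{cases}
\]
Finally, Proposition \ref{OU} with $d=n$ gives $m_j=\sum_kQ_k(a_j)+O(\epsilon_n)$. Thus
\[
\sum_jg_jm_j=\int_\R\widehat\Phi(\xi)\sum_jh_je^{2\pi\ii\xi a_j}\,d\xi+O(\sqrt n\,\epsilon_n|h|).
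\]
Use Cauchy--Schwarz on $|\xi|\le\frac12$, and bound the sum by $\sqrt n\,|h|$ elsewhere. Since $f(\xi_n)=\pi^2/2$, the claim follows.
\end{proof}

\subsection{Proof of the last inequality in \eqref{main}}
Let $\hat g(\xi)=\sum_kg_ke^{2\pi\ii\xi k}$. Then
\begin{equation}\label{parseval}
|v(\tau)*g|^2=\int_{-1/2}^{1/2}e^{-2\tau f}|\hat g|^2\,d\xi\ \ge\ e^{-\pi^2\tau}|g|^2 .
\end{equation}
Since $I(G)\le|g|$, we may assume that $\tau$ is large. Take $\sigma=\tau^{7/12}$, let $\Omega$ be the $n$-neighbourhood of the support of $g$, and set
\[
B(b)=\lfloor b\rfloor+B,\qquad g^b_k=\frac{g_k\,W(k-b)^2}{\sigma\sqrt\pi}\,\mathbf 1_{k\in B(b)} .
\]
Since $\int W^2=\sigma\sqrt\pi$, \eqref{core} shows that $g'=g-\int_\Omega g^bdb$ has norm at most $e^{-c\tau^{31/30}}|g|$. Apply Lemma \ref{glue} in local units with $L=3n$, and let $N\to\infty$. By \eqref{local} and continuity, the eigenvalues in each block may be replaced by integers, and then translated by $-b$.

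We can now use Proposition \ref{packet} with $K=1$. Removing the indicator from the exponential sums costs $e^{-c\tau^{31/30}}|g|^2$ after integration in $b$, again by \eqref{core}. We obtain
\[
\limsup_{N\to\infty}I(G)^2\le e^{C\tau^{5/6}}\bigg(\int_{-1/2}^{1/2}e^{-2\tau f(\xi)}\int_\R\Big|\sum_kg_kW(k-b)e^{2\pi\ii\xi k}\Big|^2db\,d\xi+e^{-\pi^2\tau}|g|^2\bigg).
\]
By Plancherel's identity, the integral in $b$ equals $\int_\R\widehat W(\eta)^2|\hat g(\xi-\eta)|^2d\eta$. As $f(\xi)\ge f(\xi-\eta)-2\pi^2|\eta|$, the double integral is at most
\[
|v(\tau)*g|^2\int_\R\widehat W(\eta)^2e^{4\pi^2\tau|\eta|}d\eta\le C\sigma\,e^{\pi^2\tau^2/\sigma^2}\,|v(\tau)*g|^2 .
\]
Together with \eqref{parseval}, this completes the proof of Theorem \ref{thm1}. \qed

\section{Degenerate sources}\label{sec4}

We now prove Theorem \ref{thm2}. The spectrum is a Markov process, so $d_N(t)$ is nonincreasing in $t$, and we may take $t=(1\pm\varepsilon)t_c$. We multiply all matrices by $N$, so that the noise has variance $Nt$, of order $\log N$. Constants may depend on $q$, $\theta$, $a$ and $\varepsilon$.

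\subsection{After the critical time}
Let $t=(1+\varepsilon)t_c$. For $0\le u\le1$, let $\alpha(u)$ be $N$ times the vector \eqref{tilde} with $\theta$ replaced by $u\theta$, and let $g=\partial_u\alpha(u)$. The entries of $g$ are bounded, and $g_j=0$ when $\theta_j=0$.

Let $\varphi$ be a function of the spectrum with $|\varphi|\le1$. The gradient of $X\mapsto\E\varphi(X+Z)$ is $M(X)=\frac\beta2\E[\varphi(X+Z)Z]$. It is equivariant and satisfies $\|M\|\le1$. Splitting off one unit of variance from the noise and using \eqref{dual}, we find
\[
\Big|\frac d{du}\E\varphi\big(\diag\alpha(u)+\sqrt{Nt}\,Z\big)\Big|\le I_{Nt-1}(g;\alpha(u)).
\]
It suffices to show that the right side tends to $0$ uniformly in $u$.

Define $\tau$ by $e^{-\tau f(1/q)}=N^{-1/2-\varepsilon/4}$. Let $n$ and $B$ be as in section \ref{sec3}, and put $\sigma_0=\tau^{7/12}$. Let $\Omega$ be the $n$-neighbourhood of $\{\alpha_j:\theta_j\ne0\}$. It has length $O(N)$. For $b\in\Omega$, define $x_b$ by $Na(x_b)=b$, and set
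\[
B(b)=\lfloor Nx_b\rfloor+B,\qquad g_j^b=\frac{g_j\,e^{-(\alpha_j-b)^2/\sigma_0^2}}{\sigma_0\sqrt\pi}\,\mathbf 1_{j\in B(b)} .
\]
Lemma \ref{glue} applies with $L=O(n)$, and $|g'|\le C\sqrt Ne^{-c\tau^{31/30}}\to0$.

In the block $B(b)$, subtract $b$ and multiply by $\rho(x_b)\ge\rho_*-o(1)$. The noise variance becomes at least $\tau$, and we may lower it to $\tau$. The eigenvalues and the weights satisfy
\[
\rho(x_b)(\alpha_j-b)=y_j+O(n^2/N),\qquad g_j=\frac{\theta(x_b)}{\rho(x_b)}\,e_j+O(n/N),
\]
where now $y_j=j-Nx_b+u\theta(x_b)e_j$. So Proposition \ref{packet} applies with $\sigma=\rho(x_b)\sigma_0$. Up to a bounded factor and an error $N^{-1+o(1)}$, its exponential sum is
\[
\sum_{j\in\Z}e_jW(y_j)e^{2\pi\ii\xi y_j}=\frac1q\sum_{m\in\Z}\widehat W\Big(\frac mq-\xi\Big)\sum_{j=0}^{q-1}e_j\,e^{2\pi\ii my_j/q},
\]
by Poisson summation on each residue class modulo $q$. The term $m=0$ vanishes, because the $e_j$ sum to zero over a group. The sum is therefore at most $C\sigma\exp(-2\pi^2\sigma^2(1/q-|\xi|)_+^2)$. By \eqref{lip}, the value of $I$ on each block is at most $N^{o(1)}(e^{-\tau f(1/q)}+N^{-1})$. Lemma \ref{glue} gives
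\[
I_{Nt-1}(g;\alpha(u))\le N^{-\varepsilon/4+o(1)},
\]
and so $d_N(t)\to0$.

\subsection{Before the critical time}
Let $t=(1-\varepsilon)t_c$, and let $p,\tilde p$ be the expected characteristic polynomials for the two sources. We first find many points at which they differ, and then combine these points into a test.

Choose a compact interval $J'$ on which $\theta$ is positive and $(1-\varepsilon)\rho^2\le(1-\varepsilon/2)\rho_*^2$. For $j_0\in q\Z\cap NJ'$, use the local units of section \ref{largeN}. There,
\[
\delta:=e^{-\tau f(1/q)}\ge N^{-1/2+\varepsilon/4}.
\]
With $\zeta=e^{2\pi\ii z/q}$, the function $S$ of the source $\tilde A$ is a constant multiple of
\[
e^{-\ii\pi z}\prod_{k=0}^{q-1}\big(1-\zeta e^{-2\pi\ii y_k/q}\big)=e^{-\ii\pi z}\sum_{m=0}^qc_m\zeta^m .
\]
Here $c_0=1$, and
\[
|c_1|=\frac{\sin(\pi(1-\theta(x_0)))}{\sin(\pi(1-\theta(x_0))/q)}
\]
is bounded below on $J'$ (it equals $q$ when $\theta(x_0)=1$). Passing from $S$ to $S_\tau$ multiplies $c_m$ by $e^{-\tau f(m/q)}$. For $|\zeta|\le\frac12$, the function $S_\tau$ is thus a constant multiple of
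\begin{equation}\label{Stau}
e^{-\ii\pi z}\,(1+c_q\zeta^q)\,\big(1+\delta c_1\zeta+O(\delta|\zeta|^2)\big).
\end{equation}

Consider the cross ratio
\[
\mathcal RF(z)=\frac{F(z+1)\,F(z+q/2)}{F(z)\,F(z+q/2+1)} .
\]
It is unchanged when $F$ is multiplied by an exponential or by a function of period $1$. For the function \eqref{Stau}, it equals $1+2\delta c_1\zeta(e^{2\pi\ii/q}-1)+O(\delta|\zeta|^2)$. Fix a large constant $\eta$, and let $z_*=\tau\tilde\kappa+\ii\eta$, where $\tilde\kappa$ is given by Lemma \ref{charpoly} for $\tilde p$. That lemma gives $|\mathcal R\tilde p(z_*)-1|\ge c\delta$. It applies to $p$ at the same points, since $\tau|\kappa-\tilde\kappa|=O(\log^2N)$. For $p$, the function $S_\tau$ is a multiple of $\sin\pi z$, so $\mathcal Rp(z_*)=1+O(N^{-1+o(1)})$. Hence, at one of the four points in the cross ratio,
\begin{equation}\label{differ}
|\tilde p-p|\ge cN^{-1/2+\varepsilon/4}\max(|p|,|\tilde p|).
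\end{equation}
By Lemma \ref{charpoly} and Cauchy's estimate, $p'/p$ and $\tilde p'/\tilde p$ are $O(\log N)$ at this point.

Repeat this for indices $j_0$ spaced about $\log^3N$ apart, and return to the common units of this section. We get $m=N^{1-o(1)}$ points $z_k$ satisfying \eqref{differ}, with $\Im z_k$ of order $1$ and $|z_k-\bar z_l|\ge c(1+|k-l|)$. Our statistic is
\[
\mathcal T(X)=\sum_{k=1}^m\omega_k\,\chi_X(z_k),\qquad|\omega_k|=\frac1{\max(|p(z_k)|,|\tilde p(z_k)|)},
\]
with phases chosen so that $\omega_k(\tilde p-p)(z_k)>0$. Its means under the two sources differ by at least $cmN^{-1/2+\varepsilon/4}=N^{1/2+\varepsilon/4-o(1)}$.

To bound its variance, let $z=z_k$ and $w=\bar z_l$. Put $\Sigma_r=\sum_i((z-x_i)(w-x_i))^{-r}$, where the $x_i$ are the zeros of $p$. Lemma \ref{moments} gives
\[
\E[\chi_X(z)\chi_X(w)]-p(z)p(w)=p(z)p(w)\Big(\frac2\beta Nt\,\Sigma_1+\mathbf 1_{\beta=1}(Nt)^2(\Sigma_1^2-\Sigma_2)\Big).
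\]
We have $(w-z)\Sigma_1=(p'/p)(z)-(p'/p)(w)=O(\log N)$. Since the $x_i$ are real, $\sum_i|z-x_i|^{-2}=|\Im(p'/p)(z)|/\Im z=O(\log N)$, and likewise at $w$. One of $|z-x_i|$ and $|w-x_i|$ is at least $|z-w|/2$, so $|z-w|^2\,|\Sigma_2|=O(\log N)$. Summing over $k$ and $l$ gives $\E|\mathcal T-\E\mathcal T|^2\le N^{1+o(1)}$. The same argument applies to $\tilde A$. Chebyshev's inequality now yields $d_N(t)\to1$, and Theorem \ref{thm2} is proved. \qed

\section{Conclusion}

The Fekete kernel of \cite{ABB} can be realized by explicit estimators, and no estimator improves on it by more than a factor $\exp(C\tau^{5/6})$. Our bounds identify the exponential rate at every fixed frequency, but not the prefactor. It would be interesting to know whether the factor $\exp(C\tau^{5/6})$ can be replaced by a power of $\tau$, and to determine the profile of $d_N(t)$ inside the critical window around $t_c$.

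\appendix

\section{Proof of Proposition \ref{OU}}\label{appA}

We use two classical tools. The first is the dimension-free Harnack inequality of Wang \cite{Wang}: for $F\ge0$ and $\ell>1$,
\begin{equation}\label{harnack}
P_uF(x)\le\big(P_u(F^\ell)(y)\big)^{1/\ell}\exp\frac{|x-y|^2}{4u(\ell-1)} .
\end{equation}
Here it follows from H\"older's inequality after a shift of the Gaussian variable. The second is the finite propagation speed method of Cheeger, Gromov and Taylor \cite{CGT}. Write $P_u=e^{-u\cL}$. Multiplication by the square root of the Gaussian density conjugates $\cL$ to a harmonic oscillator. Consequently the wave operator $\cos(r\sqrt{\cL-d})$ enlarges supports by a distance at most $|r|$. Below, $\|\cdot\|_\ell$ denotes the norm of $L^\ell(\gamma)$.

\subsection*{Step 1: upper bounds on the heat kernel}
Let $h_u(x,\cdot)$ be the density with respect to $\gamma$ of $e^{-u}UxU^*+\sqrt{1-e^{-2u}}Z$, with $U$ Haar. It is invariant under conjugation, and $P_uF(x)=\int Fh_u(x,\cdot)\,d\gamma$ for invariant $F$. We claim that, for $\phi(x)\le\Delta$, $0<u\le1$ and $r\ge0$,
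\begin{equation}\label{kernel}
\|h_u(x,\cdot)\|_3\le e^{C\Delta^2/u},\qquad\int_{\phi\ge3\Delta+r}h_u(x,\cdot)\,d\gamma\le e^{-r^2/(4u)} .
\end{equation}
The set $\{\phi\le2\Delta\}$ has measure at least $\frac12$, and each of its points $y$ is within $3\Delta$ of the orbit of $x$. For invariant $F\ge0$, raise \eqref{harnack} to the power $\ell=3/2$ and integrate over these $y$. This gives $P_uF(x)\le e^{C\Delta^2/u}\|F\|_{3/2}$, and the first bound follows by duality.

For the second bound, note that $P_u\phi$ is invariant and $1$-Lipschitz. So $P_u\phi(x)\le P_u\phi(y)+\phi(y)+\Delta$ for all $y$, and integration gives $P_u\phi(x)\le3\Delta$. Now apply Gaussian concentration to the function $Z\mapsto\phi(e^{-u}x+\sqrt{1-e^{-2u}}Z)$, which is $\sqrt{2u}$-Lipschitz.

\subsection*{Step 2: a lower bound on the heat kernel}
By reversibility, $h_s(A,y)=\int h_{s/2}(A,\cdot)h_{s/2}(y,\cdot)\,d\gamma$. Hence $h_s(A,A)\ge1$, and \eqref{kernel} gives $h_s(A,y)\le e^{C\Delta^2/s}$ for $|y-A|\le\Delta$. By Mehler's formula,
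\[
y\mapsto\log h_s(A,y)+\frac{|y-A|^2}{4s}
\]
is the logarithm of a Laplace transform plus a convex quadratic function, so it is convex. It is nonnegative at $A$ and at most $C\Delta^2/s$ on the ball of radius $\Delta$ about $A$. Its gradient at $A$ thus has norm at most $C\Delta/s$, and it is everywhere at least $-C\Delta|y-A|/s$. By invariance we may replace $|y-A|$ by $\phi(y)$. This gives $\log h_s(A,\cdot)\ge-\phi^2/(3s)-C\Delta^2/s$. Since $\int\|M\|^2h_s(A,\cdot)\,d\gamma\le1$,
\begin{equation}\label{growth}
\|M\mathbf 1_{\phi\le r}\|_2\le\exp\Big(\frac{r^2}{6s}+\frac{C\Delta^2}s\Big)\qquad(r\ge0).
\end{equation}

\subsection*{Step 3: truncation}
Put $T=ds$ and $D=\Delta\sqrt d$. By \eqref{harnack} with $\ell=2$, we have $\|P_sM(A')\|\le e^{1/4}$. So if $T\le2D$ we take $M^{(d)}=0$. Otherwise, put $u=\Delta/\sqrt d$. Then $u<s/2$ and $\Delta^2/s\le\Delta^2/u=du=D\le T$.

Let $M'$ be $M$ times the indicator of $\{\phi\le3\Delta+4\sqrt{sT}\}$. By \eqref{growth}, $\|M'\|_2\le e^{C_1T}$ for an absolute constant $C_1$. By \eqref{harnack} with $\ell=4/3$, H\"older's inequality and \eqref{kernel},
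\begin{equation}\label{far}
\|P_s(M-M')(A')\|\le e^{3/4}\,(e^{-4T})^{1/4}\le3e^{-T}.
\end{equation}
Let $R_0=3\Delta+C_2\sqrt{uT}$, with $C_2$ a large absolute constant. Then $R_0^2/s\le CD$. By Cauchy--Schwarz and \eqref{kernel},
\begin{equation}\label{tail}
\|h_u(A',\cdot)\mathbf 1_{\phi\ge R_0}\|_2\le\|h_u(A',\cdot)\|_3^{3/4}\,e^{-C_2^2T/16}\le e^{-(C_1+1)T}.
\end{equation}

\subsection*{Step 4: construction of the polynomial}
Let $s'=s-u$ and $\omega(r)=(4\pi s')^{-1/2}e^{-r^2/(4s')}$. Checking on each eigenspace of $\cL$, we have
\[
P_{s'}=e^{-ds'}\int_\R\omega(r)\cos(r\sqrt{\cL-d})\,dr .
\]
Define the equivariant map
\[
F=e^{-ds'}\int_\R\omega(r)\cos(r\sqrt{\cL-d})\big[M'\mathbf 1_{\phi\le R_0+|r|}\big]\,dr .
\]
By finite propagation speed, $F=P_{s'}M'$ on $\{\phi<R_0\}$. The wave operator has norm at most $\cosh(r\sqrt d)$, so $\|F\|_2\le\|M'\|_2$.

Let $\Pi$ be the orthogonal projection onto polynomials of degree less than $d$. On the range of $1-\Pi$, the wave operator is a contraction. By \eqref{growth} and the inequality $(R_0+|r|)^2/6\le R_0^2+r^2/5$,
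\[
\|(1-\Pi)F\|_2\le e^{-ds'+CD}\int_\R\omega(r)e^{r^2/(5s)}dr\le Ce^{-T+CD}.
\]
Set $M^{(d)}=P_u\Pi F$. This is an equivariant polynomial map of degree less than $d$, and
\[
P_sM'-M^{(d)}=P_u(P_{s'}M'-F)+P_u(1-\Pi)F .
\]
At $A'$, the first term has norm at most $2e^{-T}$ by \eqref{tail}. The second has norm at most $\|h_u(A',\cdot)\|_2\,\|(1-\Pi)F\|_2\le Ce^{-T+CD}$ by \eqref{kernel}. Adding \eqref{far} concludes the proof. \qed

\section{Proof of Lemma \ref{interp}}\label{appB}

We interpolate at a subset of the nodes that follows a constrained equilibrium measure, in the sense of Rakhmanov \cite{Rakhmanov}. Here this measure is a difference of two semicircles. Let $r_k=r\sqrt{1-k/n}=r(1-2\xi_k)$ and
\[
\mu_k(x)=\frac1r\Big((r^2-x^2)_+^{1/2}-(r_k^2-x^2)_+^{1/2}\Big),\qquad\cU(z)=\int\log|z-x|\,\mu_k(x)\,dx .
\]
Then $0\le\mu_k\le\mu_n$ and $\mu_k$ has mass $k$. In the upper half-plane, $\cU$ is the real part of a function with derivative
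\[
\frac\pi r\Big(\sqrt{z^2-r_k^2}-\sqrt{z^2-r^2}\Big),
\]
where the roots have positive imaginary part. On the real axis, the real part of this derivative vanishes for $|x|\le r_k$ and has the sign of $x$ elsewhere. Also $|\sqrt{z^2-c^2}-\ii c|\le|z|$ for every $c\ge0$. It follows that, for all $z$,
\begin{equation}\label{potential}
\cU(0)\le\cU(\Re z)\le\cU(z)\le\cU(0)+2\pi\xi_k|\Im z|+\frac{\pi^2|z|^2}{2n}.
\end{equation}

Keep the $i$-th node when the integer part of $\int_{-r}^{\gamma_i}\mu_k$ exceeds that of $\int_{-r}^{\gamma_{i-1}}\mu_k$. This selects $k$ nodes $b_1,\dots,b_k$, whose counting function differs from the distribution function of $\mu_k$ by $O(1)$. Let $\Psi(z)=\prod_l(z-b_l)$. Integration by parts gives
\[
\log|\Psi(z)|=\cU(z)+O(\log n)\qquad(|\Im z|\ge1).
\]
There are $O(1)$ nodes in each unit interval, and the gaps are at least $n^{-4}$. So, by \eqref{potential},
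\[
|\Psi'(b_l)|=|\Psi(b_l+\ii)|\prod_{m\ne l}\big(1+(b_l-b_m)^{-2}\big)^{-1/2}\ge n^{-C}e^{\cU(0)} .
\]
Moreover $|\Psi(z)/(z-b_l)|\le|\Psi(z')|$, where $z'=\Re z+\ii\max(1,|\Im z|)$. Insert these bounds in Lagrange's formula
\[
Q(z)=\sum_l\frac{Q(b_l)\,\Psi(z)}{\Psi'(b_l)\,(z-b_l)},
\]
and apply \eqref{potential} at $z'$. \qed

\section{Proof of Lemma \ref{charpoly}}\label{appC}

Let $\chi(z)=\prod_k(z-\alpha_k)$. After decreasing $c$ in \eqref{local}, we have $|\alpha_k|\ge|k|/2$ for $C\le|k|\le cN$. By monotonicity, $|\alpha_k|\ge cN/3$ for $|k|>cN$. Write
\[
\chi(z)=E(z)\,S(z)\prod_{|k|\le2R}\frac{z-\alpha_k}{z-y_k} .
\]
The function $E$ is holomorphic and has no zeros in $|z|\le3R/2$, and it is real on the real axis. In this disc, \eqref{local} gives
\[
(\log E)''(z)=\sum_{|k|>2R}\frac1{(z-y_k)^2}-\sum_{|k|>2R}\frac1{(z-\alpha_k)^2}=O\Big(\frac{\log N}N\Big),
\]
where the second sum runs over the indices of the source. Since $\sum_k|\ii-\alpha_k|^{-1}=O(\log N)$, we also have $(\log E)'(\ii)=O(\log N)$. Therefore
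\[
E(z)=E(0)\,e^{\kappa z}\big(1+O(N^{-1+o(1)})\big)
\]
with $\kappa$ real and $O(\log N)$. The product over $|k|\le2R$ is $1+O(R^3/N)$ outside the discs of radius $\frac14$ about the $y_k$. The union of these discs has components of diameter at most $q$. By the maximum principle, $F(z)=\chi(z)e^{-\kappa z}/E(0)$ satisfies
\begin{equation}\label{F1}
F(z)=S(z)+O\big(N^{-1+o(1)}e^{\pi|\Im z|}\big)\qquad(|z|\le R).
\end{equation}
From $|\chi(z)/\chi(\ii)|\le\exp(|z-\ii|\sum_k|\ii-\alpha_k|^{-1})$ we get the crude bound
\begin{equation}\label{F2}
|F(z)|\le\exp\big(C(1+|z|)\log N\big)\qquad(z\in\mathbb C).
\end{equation}
If $\mathcal N$ is a standard normal variable, the identity $p=e^{-\tau\partial^2/2}\chi$ reads
\[
p(z+\tau\kappa)=E(0)\,e^{\tau\kappa^2/2}\,e^{\kappa z}\;\E F(z+\ii\sqrt\tau\,\mathcal N).
\]
On the event $\sqrt\tau|\mathcal N|\le R/3$ we use \eqref{F1}, together with $\E e^{\pi\sqrt\tau|\mathcal N|}\le2e^{\pi^2\tau/2}$. The complementary event contributes less than any power of $N$, both for $F$ and for $S$. This follows from \eqref{F2}, because $R/\tau\ge c\log^2N$. The first statement is proved.

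For $q=1$ and fixed $k$, the maximum principle near $k$ shows that \eqref{F1} and \eqref{F2} remain true for $F(z)/(z-\alpha_k)$ and $S(z)/(z-k)$. Since $\E\adj(z-X)_{kk}=e^{-\tau\partial^2/2}[\chi(z)/(z-\alpha_k)]$, the same computation proves the second statement. \qed

\end{document}
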